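# Counting the Minor Iterates in Newton's Method for Bound-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of minor iterates in the subspace minimization phase of the trust region Newton method of Lin and Moré. We assume that the reduced Hessian is positive definite with condition number at most $\kappa$, that the Newton directions are exact, and that the trust region bound is not reached. The worst case is taken over all dimensions. Reducing the Newton decrement on the current face by a factor $\xi$ takes $\Theta(\kappa\log(1/\xi))$ minor iterations with exact projected searches. It takes $\Theta(\kappa^{2/3}\log(1/\xi))$ with searches that satisfy the Lin–Moré decrease condition and a curvature condition. If $\kappa$ is known, a search with short steps halves the decrement in $O(\sqrt{\kappa\log\kappa})$ iterations, and no monotone choice of step lengths halves it faster in the worst case.

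## 1 Introduction

We study the inner loop of the trust region Newton method of Lin and Moré [8] for minimizing a smooth function on the set

$$\Omega=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1.1}$$

where infinite bounds are allowed. At each major iteration this method forms a quadratic model $q$ and computes a Cauchy point $x_0$. It then generates minor iterates

$$x_{j+1}=P[x_j+\beta_jw_j], \tag{1.2}$$

where $P$ is the projection into $\Omega$ and $w_j$ is the Newton direction for $q$ in the variables that are free at $x_j$. A variable that reaches a bound stays there until the next major iteration. The loop ends when it has found an approximate minimizer of $q$ on the current face.

Each minor iteration solves a linear system, so their number matters. Lin and Moré attribute much of the efficiency of their code TRON to the projected search in (1.2). On one problem they report 27 minor iterates, against 7155 for a code that stops each search at the first bound. Yet their only bound on the length of the loop is $n$, and this bound does not distinguish the two searches. We ask whether projected searches give a bound that is independent of $n$, and how the bound depends on the choice of $\beta_j$.

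We measure progress by the Newton decrement $\sqrt{\delta_j}$, where $\delta_j=-\langle\nabla q(x_j),w_j\rangle$, and we set

$$m(\xi)=\min\{j:\delta_j\le\xi^2\delta_0\},\qquad 0<\xi\le\tfrac12 .$$

We assume that the Hessian of $q$ in the variables free at $x_0$ is positive definite with condition number at most $\kappa$, and that the trust region bound is not reached. There are three main results. In each, the upper bound holds in every dimension, and the lower bound holds for all large $\kappa$ in a suitable dimension.

1. With *exact searches*, which minimize $q$ along the projected path for $\beta\in[0,1]$, the worst case of $m(\xi)$ has order $\kappa\log(1/\xi)$.
2. With *Wolfe searches*, which satisfy the decrease condition of [8] and either take the unit step or satisfy a curvature condition, the worst case has order $\kappa^{2/3}\log(1/\xi)$. The lower bound holds for every such search, and also for backtracking from the unit step.
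3. With *short-step searches*, which need to know $\kappa$, we have $m(\xi)=O(\sqrt{\kappa\log\kappa}\,\log(1/\xi))$. For $\xi=\frac12$ this order is optimal among all choices of the $\beta_j$ that never increase $q$.

Thus projected searches remove the dependence on $n$, and the greediest of the three searches has the worst guarantee. The factor $\sqrt{\log\kappa}$ is the price of monotonicity: a fixed step length that may increase $q$ halves the decrement in $O(\sqrt\kappa)$ iterations.

The difficulty is that $x_j$ can be arbitrarily close to many bounds, so a projected Newton step need not give a useful decrease in $q$. Earlier analyses avoid this difficulty by changing the direction. Bertsekas [2] and Xie and Wright [11] treat nearly active variables separately. Dostál and Schöberl [5] obtain a rate in terms of the condition number by expanding the active set with gradient projection steps of fixed length. For methods that keep the Newton direction on the face, the usual argument counts the constraints that can be added. This is the argument in [8], and it is the source of the factor $n$ in the recent $O(n\epsilon^{-2})$ bound of Birgin, Grapiglia, and Marcondes [3] for nonconvex problems. Projected searches on faces were used by Moré and Toraldo [9], and curvature conditions for projected searches were developed by Ferry, Gill, Wong, and Zhang [6]. We know of no earlier dimension-independent bound on the length of the loop (1.2).

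Section 2 defines the searches and Section 3 proves the upper bounds. Section 4 proves the lower bounds for exact and Wolfe searches, and Section 5 proves the lower bound for all monotone searches. Section 6 extends the $\kappa^{2/3}$ bound to sufficiently accurate inexact directions and relates the results to the trust region method.

## 2 Projected Searches

Variables that are at a bound at $x_0$ never move, so we remove them. Let $H$ be the Hessian of $q$ in the remaining variables. The iterates do not change if $q$ is multiplied by a positive constant, so in proving upper bounds we assume that

$$I\preceq H\preceq\kappa I. \tag{2.1}$$

We write $\langle v,w\rangle_H=\langle v,Hw\rangle$ and $\|v\|_H$ for the associated norm. Then $\|v\|\le\|v\|_H\le\sqrt\kappa\|v\|$ and $\|Hv\|\le\sqrt\kappa\|v\|_H$. The vector $v|_A$ agrees with $v$ on the index set $A$ and is zero elsewhere. The letters $c$ and $C$ denote positive constants that depend at most on the search parameters $\mu$ and $\nu$ introduced below.

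Let $F_j$ be the set of free variables at $x_j$, and let $V_j$ be the subspace of vectors supported on $F_j$. The sets $A_j=F_j\setminus F_{j+1}$ of newly active variables are disjoint. Let $z_j$ minimize $q$ on $x_j+V_j$, so that

$$\langle\nabla q(x),v\rangle=\langle x-z_j,v\rangle_H,\qquad v\in V_j. \tag{2.2}$$

The Newton direction is $w_j=z_j-x_j$ and the reduced gradient is $g_j=\nabla q(x_j)|_{F_j}$. We have

$$\delta_j=\|w_j\|_H^2=2\big(q(x_j)-q(z_j)\big),\qquad \delta_j\le\|g_j\|^2\le\kappa\delta_j. \tag{2.3}$$

The iteration stops if $\delta_j=0$. We also set

$$s_j=x_{j+1}-x_j,\qquad d_j=z_j-z_{j+1},\qquad \epsilon_j=\delta_j-\delta_{j+1}.$$

The decrement can fall for two reasons: $q$ decreases, or the new constraints raise the minimum of $q$ on the face. The following result records this fact.

**Lemma 2.1** *The vector $d_j$ belongs to $V_j$ and is $H$-orthogonal to $V_{j+1}$. Moreover,*

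$$w_j-s_j=w_{j+1}+d_j,\qquad (w_j-s_j)|_{A_j}=d_j|_{A_j}, \tag{2.4}$$

$$\|w_j-s_j\|_H^2=\delta_{j+1}+\|d_j\|_H^2,\qquad \epsilon_j=2\big(q(x_j)-q(x_{j+1})\big)+\|d_j\|_H^2. \tag{2.5}$$

**Proof.** Both $z_j$ and $z_{j+1}$ lie in $x_j+V_j$. The gradients of $q$ at these points are orthogonal to $V_{j+1}$, and their difference is $Hd_j$. Both sides of the first identity in (2.4) equal $z_j-x_{j+1}$, and the second identity holds because $w_{j+1}$ vanishes on $A_j$. Orthogonality gives the first identity in (2.5). The second follows from $\|w_j-s_j\|_H^2=2(q(x_{j+1})-q(z_j))$. ■

A search is *monotone* if $q(x_{j+1})\le q(x_j)$ for all $j$. In this case $\{\delta_j\}$ is nonincreasing by (2.5).

Let $\phi_j(\beta)=q(P[x_j+\beta w_j])$. The right derivative of the projected path at $\beta_j$ is $\bar w_j=w_j|_{F_{j+1}}$, so the right derivative of $\phi_j$ there is $\langle g_{j+1},\bar w_j\rangle$. An *exact search* chooses any local minimizer $\beta_j$ of $\phi_j$ on $[0,1]$ with $\phi_j(\beta_j)\le\phi_j(0)$. This definition covers the global minimizer and the first local minimizer.

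Now fix $0<\mu<\frac12$ and $\mu\le\nu<1$. The decrease condition of Lin and Moré [8, (4.4)] is

$$q(x_{j+1})\le q(x_j)+\mu\min\{\langle g_j,s_j\rangle,0\}. \tag{2.6}$$

This condition alone gives no dimension-independent bound, because it allows the search to stop at the first bound. For example, let $q(x)=\frac12\sum_i([x]_i+1)^2$ on $x\ge0$, with $[x_0]_i=i/(4n)$. Such a search adds one constraint at a time. Hence $\delta_j\ge n-j$ while $\delta_0\le 25n/16$, and $m(\frac12)\ge n/2$ although $\kappa=1$.

We exclude such steps with the curvature condition

$$\langle g_{j+1},\bar w_j\rangle\ge\nu\min\{\langle g_j,\bar w_j\rangle,0\}. \tag{2.7}$$

This is a variant of the conditions in [6], and it is the usual Wolfe condition when no bound is met. A *Wolfe search with cap* $\theta\in(0,1]$ chooses $\beta_j\in(0,\theta]$ so that (2.6) holds, and either $\beta_j=\theta$ or (2.7) holds. If no cap is mentioned, then $\theta=1$.

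A standard argument shows that such a step exists. The piecewise quadratic function

$$\omega(\beta)=\phi_j(\beta)-\phi_j(0)-\mu\langle g_j,P[x_j+\beta w_j]-x_j\rangle$$

has negative slope at zero. Let $\beta_j$ be the first point of $(0,\theta]$ where its right derivative is nonnegative, or $\theta$ if there is none. Then

$$\omega(\beta_j)=(1-\mu)\langle g_j,s_j\rangle+\tfrac12\|s_j\|_H^2<0,$$

so $\langle g_j,s_j\rangle<0$ and (2.6) holds. If $\beta_j<\theta$, then $\langle g_{j+1},\bar w_j\rangle\ge\mu\langle g_j,\bar w_j\rangle$, which implies (2.7). This step can be found by one scan of the breakpoints, as for the generalized Cauchy point [4].

## 3 Convergence Results

We begin with exact searches. The idea is that a search can be stopped only by constraints that raise the minimum on the face by a definite amount.

**Theorem 3.1** *Assume that* (2.1) *holds. An exact search satisfies $\delta_{j+1}\le(1-1/\kappa)\delta_j$.*

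**Proof.** Let $v=w_j-s_j$, so that $v|_{F_{j+1}}=(1-\beta_j)\bar w_j$. If $\beta_j<1$, then $\langle g_{j+1},\bar w_j\rangle\ge0$, and (2.2) gives $\langle v,v|_{F_{j+1}}\rangle_H\le0$. This inequality is trivial if $\beta_j=1$. Hence, by (2.4),

$$\|v\|_H^2\le\langle v,v|_{A_j}\rangle_H\le\sqrt\kappa\,\|v\|_H\|d_j\|_H .$$

Now (2.5) gives $\delta_{j+1}\le(1-1/\kappa)\|v\|_H^2$, and $\|v\|_H^2\le\delta_j$ because the search is monotone. ■

An exact search can move a long way around a level set of $q$ for very little decrease. Condition (2.6) prevents this, as in [8, Lemma 5.2]. Indeed, (2.6) shows that

$$q(x_j)-q(x_{j+1})=\langle w_j,s_j\rangle_H-\tfrac12\|s_j\|_H^2\ge\mu\max\{\langle w_j,s_j\rangle_H,0\}.$$

Hence $\frac12\|s_j\|_H^2\le\langle w_j,s_j\rangle_H\le(q(x_j)-q(x_{j+1}))/\mu$, and (2.5) yields

$$\langle w_j,s_j\rangle_H\le\frac{\epsilon_j}{2\mu},\qquad \|s_j\|_H^2+\|d_j\|_H^2\le\frac{\epsilon_j}{\mu}. \tag{3.1}$$

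We use these estimates to show that an iteration with little progress must fix variables that carry a large part of the gradient.

**Lemma 3.2** *Assume that* (2.1) *and* (2.6) *hold, and that either $\beta_j=1$ or* (2.7) *holds. Then there is a vector $b_j$ supported on $A_j$ with*

$$\|b_j\|^2\le\frac{2\epsilon_j}{\mu},\qquad \delta_j\le-\langle g_j,b_j\rangle+C_0\sqrt\kappa\,\epsilon_j,\qquad C_0=\frac{2}{\mu(1-\nu)}. \tag{3.2}$$

**Proof.** If $\beta_j=1$, let $b_j=w_j-s_j$. This vector vanishes on $F_{j+1}$, so $b_j=d_j|_{A_j}$. Also $-\langle g_j,b_j\rangle=\delta_j-\langle w_j,s_j\rangle_H$. Both claims follow from (3.1).

Otherwise let $b_j=w_j|_{A_j}=(s_j+d_j)|_{A_j}$. The bound on $\|b_j\|$ follows from (3.1). Set

$$t=-\langle g_j,\bar w_j\rangle=\delta_j+\langle g_j,b_j\rangle .$$

We are done if $t\le0$. If $t>0$, then (2.7) reads $-t+\langle s_j,\bar w_j\rangle_H\ge-\nu t$. Therefore

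$$(1-\nu)t\le\langle s_j,w_j\rangle_H-\langle s_j,b_j\rangle_H\le\frac{\epsilon_j}{2\mu}+\frac{\sqrt{2\kappa}\,\epsilon_j}{\mu}\le\frac{2\sqrt\kappa\,\epsilon_j}{\mu}.\qquad■$$

Slow iterations thus use up the reduced gradient. It can be replenished only by moving, and by (3.1) each move lowers the decrement. The balance between these two effects gives the exponent $2/3$.

**Theorem 3.3** *Assume that* (2.1) *holds. A Wolfe search satisfies*

$$\sum_{j\ge0}\delta_j\le L\,\delta_0,\qquad L=\frac{6\,\kappa^{2/3}}{\mu(1-\nu)}.$$

*In particular, $m(\xi)\le4L\lceil\log_2(1/\xi)\rceil$.*

**Proof.** Rescale the problem so that $\delta_0=1$. Fix $m\ge1$ and let $S=\sum_{j<m}\delta_j$. Note that $S\ge1$ and $\sum_j\epsilon_j\le1$.

Let $\bar g_j=g_j|_{F_{j+1}}$. Since $g_{j+1}=\bar g_j+(Hs_j)|_{F_{j+1}}$, the estimates (2.3) and (3.1) give

$$\|g_{j+1}\|^2-\|\bar g_j\|^2=\langle g_{j+1}+\bar g_j,Hs_j\rangle\le2\kappa\sqrt{\delta_j\epsilon_j/\mu}.$$

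We substitute $\|\bar g_j\|^2=\|g_j\|^2-\|g_j|_{A_j}\|^2$, sum over $j$, and use the Cauchy–Schwarz inequality. The result is

$$\sum_{j<m}\big\|g_j|_{A_j}\big\|^2\le\kappa+2\kappa\sqrt{S/\mu}\le3\kappa\sqrt{S/\mu}. \tag{3.3}$$

Summing (3.2) and using (3.3), we obtain

$$S\le aS^{1/4}+C_0\sqrt\kappa,\qquad a=\sqrt{6\kappa}\,\mu^{-3/4}.$$

Young's inequality gives $aS^{1/4}\le\frac14S+\frac34a^{4/3}$. Hence $S\le a^{4/3}+\frac43C_0\sqrt\kappa\le L$, since $6^{2/3}+\frac83<6$.

Because $\{\delta_j\}$ is nonincreasing, $\delta_m\le L\delta_0/(m+1)$, and so $m(\frac12)\le4L$. Assumption (2.1) passes to principal submatrices, so the argument can be restarted at any iterate. ■

Shorter steps replenish the gradient more slowly. To exploit this we introduce

$$\pi_j=\prod_{i<j}(1-\beta_i),\qquad r_j=\frac{\beta_jw_j-s_j}{\pi_{j+1}} .$$

The vector $r_j$ is the scaled part of the step that is removed by the projection. It is supported on $A_j$. If $\beta_j<1$, then (2.4) can be written as

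$$\frac{w_{j+1}}{\pi_{j+1}}+\frac{d_j}{\pi_{j+1}}=\frac{w_j}{\pi_j}+r_j .$$

For searches that stop at the first bound we have $r_j=0$, and this recurrence is known [1, Lemma 2]. Summation gives

$$\frac{w_m}{\pi_m}+\sum_{j<m}\frac{d_j}{\pi_{j+1}}=w_0+\sum_{j<m}r_j. \tag{3.4}$$

The next result does not require any decrease in $q$.

**Lemma 3.4** *Assume that* (2.1) *holds and that $0\le\beta_j\le\theta\le1/(2\sqrt\kappa)$ for all $j$. Then, for all $m$,*

$$\delta_m\le\tfrac43\pi_m^2\delta_0,\qquad\sum_{j<m}\|r_j\|^2\le4\theta^2\delta_0 .$$

**Proof.** Assume that $\delta_0=1$. If $i\in A_j$, then $[s_j]_i=t[w_j]_i$ for some $t\in(0,\beta_j]$. Since $\beta_j-t\le\theta(1-t)$, the second identity in (2.4) gives

$$\|r_j\|\le\theta\|d_j\|_H/\pi_{j+1}.$$

Let $D^2=\sum_{j<m}\|d_j\|_H^2/\pi_{j+1}^2$. The $r_j$ have disjoint supports, so $\|\sum_{j<m}r_j\|_H\le\sqrt\kappa\,\theta D\le D/2$. By Lemma 2.1, the terms on the left of (3.4) are mutually $H$-orthogonal. Hence

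$$\delta_m/\pi_m^2+D^2\le(1+D/2)^2 .$$

Thus $D\le2$ and $\delta_m/\pi_m^2\le1+D-\frac34D^2\le\frac43$. ■

In particular, the fixed step $\beta_j=1/(2\sqrt\kappa)$ gives $m(\xi)=O(\sqrt\kappa\log(1/\xi))$. This step can increase $q$, whereas the theory in [8] requires monotone minor iterates. We now show that monotonicity costs at most a factor $\sqrt{\log\kappa}$. The logarithm comes from the triangular truncation of a matrix [7], which plays a similar role in Oswald's analysis of successive overrelaxation [10].

**Theorem 3.5** *Assume that* (2.1) *holds, and let $\Lambda=\sqrt{\kappa(1+\ln\kappa)}$. A Wolfe search with cap $\theta=1/(2\Lambda)$ satisfies*

$$m(\xi)\le C\Lambda\lceil\log_2(1/\xi)\rceil .$$

**Proof.** It suffices to treat $\xi=\frac12$. Assume that $\delta_0=1$ and that $\delta_m>\frac14$ for some $m\ge1$. Lemma 3.4 shows that $\pi_m^2>3/16$. Hence fewer than $1/\theta=2\Lambda$ of the first $m$ steps have $\beta_j=\theta$.

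Let $J$ index the other steps among the first $m$. Lemma 3.2 applies to each $j\in J$. Since $b_j\in V_j$ is $H$-orthogonal to $d_i$ for $i<j$, the identity (3.4) gives

$$-\langle g_j,b_j\rangle=\langle w_j,b_j\rangle_H=\Big\langle w_0+\sum_{i<j}r_i,\ \pi_jb_j\Big\rangle_H .$$

Set $b_j=0$ for $j\notin J$. The $b_j$ have disjoint supports and $\sum\|b_j\|^2\le2/\mu$. Summing (3.2) over $J$ therefore yields

$$\tfrac14|J|\le C_0\sqrt\kappa+\sqrt{2\kappa/\mu}+\sum_{0\le i<j<m}\langle r_i,\pi_jb_j\rangle_H. \tag{3.5}$$

We estimate the last sum with the dyadic decomposition of Rademacher and Menshov. Classify the pairs $i<j$ by the leading binary digit in which $i$ and $j$ differ. There are at most $\lceil\log_2m\rceil$ classes. Each class is a union of products $I\times I'$, in which the sets $I$ are disjoint and the sets $I'$ are disjoint. By disjointness of the supports and the Cauchy–Schwarz inequality, one class contributes at most

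$$\kappa\sum_{I\times I'}\Big\|\sum_{i\in I}r_i\Big\|\,\Big\|\sum_{j\in I'}\pi_jb_j\Big\|\le\kappa\Big(\sum_i\|r_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}\le2\kappa\theta\sqrt{2/\mu}.$$

Since $2\kappa\theta=\Lambda/(1+\ln\kappa)$, inequality (3.5) implies that

$$m\le C\Lambda\Big(1+\frac{\ln m}{1+\ln\kappa}\Big).$$

We have $\Lambda\le\kappa$. Thus, if $t=m/\Lambda\ge1$, then $t\le C(2+\ln t)$, and this bounds $t$ by a constant. ■

## 4 Worst-Case Problems

We now show that Theorems 3.1 and 3.3 are sharp. Both examples are chains of blocks of variables. Each Newton direction moves only the first free block. The unit step fixes this block and recreates the same situation, on a slightly smaller scale, in the next block.

The data are vectors $a,e\in\mathbb R^k$ with $0\le a<e$ componentwise, and linear functionals $\alpha,\gamma$ on $\mathbb R^k$ with

$$\alpha(e)=1,\qquad\alpha(a)=0,\qquad\gamma(e)=0,\qquad\gamma(a)=\rho\in(0,1). \tag{4.1}$$

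We also need a symmetric Toeplitz matrix $T$ of order $N+1$ with $I\preceq T\preceq KI$. Let $T_0$ be its diagonal entry and $T_1$ its first off-diagonal entry. Define

$$Y(\beta)=\max\{(1-\beta)e,\,a\},$$

$$Q(y)=\|y-\alpha(y)e\|^2+T_0\big(\alpha(y)^2+\gamma(y)^2\big)+2T_1\alpha(y)\gamma(y),$$

where the maximum is componentwise. The map $E_i$ places a vector of $\mathbb R^k$ in block $i$ of $\mathbb R^{k(N+1)}$, for $0\le i\le N$.

**Lemma 4.1** *There are a quadratic $q$ and an interior point $x_0$ of the nonnegative orthant of $\mathbb R^{k(N+1)}$ with the following properties. The condition number of $H$ is at most $K$ times a constant that depends only on a bound for $\|e\|$, $\|\alpha\|$, and $\|\gamma\|$. If the first $j\le N$ steps are unit steps, then $\delta_j=\rho^{2j}\delta_0$. If also $j<N$, then*

$$w_j=-\rho^jE_je,\qquad P[x_j+\beta w_j]-z_j=\rho^jE_jY(\beta),\qquad\|E_jy\|_H^2=Q(y). \tag{4.2}$$

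**Proof.** For $x=(x^0,\dots,x^N)$ set $x^{-1}=0$ and

$$t^i=x^i-\alpha(x^i)e,\qquad v_i=\alpha(x^i)+\gamma(x^{i-1}),\qquad\|x\|_H^2=\sum_i\|t^i\|^2+\langle v,Tv\rangle .$$

Since $\gamma(t^i)=\gamma(x^i)$, we can recover $x$ from $x^i=t^i+(v_i-\gamma(t^{i-1}))e$, with $t^{-1}=0$. Thus $\|t\|^2+\|v\|^2$ and $\|x\|^2$ are comparable, which gives the bound on the condition number. The formula for $\|E_jy\|_H^2$ follows from the definition.

The vector $E_ie$ has $t=0$, and its $v$ is the $i$th unit vector. For $i<N$, the vector $D_i=E_ia-\rho E_{i+1}e$ has $t=E_ia$ and $v=0$. Hence $D_i$ is $H$-orthogonal to every vector supported on the blocks after $i$. Now define

$$x_j=\sum_{i=j}^N\rho^iE_i(e-a),\qquad z_0=x_0-E_0e,\qquad q(x)=\tfrac12\|x-z_0\|_H^2 .$$

The free variables at $x_j$ are those in blocks $j,\dots,N$, and

$$x_j-z_0=\rho^jE_je+\sum_{i<j}\rho^iD_i .$$

The last sum is $H$-orthogonal to $V_j$. Therefore $w_j=-\rho^jE_je$ and $\delta_j=\rho^{2j}T_0$. Block $j$ of $x_j+\beta w_j$ is $\rho^j((1-\beta)e-a)$, and block $j$ of $z_j$ is $-\rho^ja$. This proves (4.2) and shows that $P[x_j+w_j]=x_{j+1}$. ■

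For Wolfe searches two variables per block are enough. The matrix $T$ is chosen so that neighboring blocks are almost perfectly correlated.

**Theorem 4.2** *For every sufficiently large $\kappa$, depending on $\nu$, and every $N$, there is a problem with $2(N+1)$ variables and condition number at most $\kappa$ on which every Wolfe search takes unit steps for $j<N$, and*

$$\delta_j\ge(1-C\kappa^{-2/3})^j\delta_0,\qquad 0\le j\le N .$$

*Exact searches, and backtracking on* (2.6) *from the unit step, generate the same iterates.*

**Proof.** Let $c_1=30/(1-\nu)$ and $h\ge c_1$. Let $T$ be the identity plus the matrix with entries $h^2\exp(-(i-i')^2/h^2)$. The Gaussian kernel is positive semidefinite, so a bound on the row sums gives $I\preceq T\preceq4h^3I$. Also $T_0=1+h^2$ and $0\le T_0-T_1\le2$.

Set $\tau=c_1/T_0$ and $\sigma=1-\tau$. Then $\tau c_1\le1$ and $\tau\le(1-\nu)/2$. Choose

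$$e=(1,1),\qquad a=(\sigma,0),\qquad\alpha(y)=y_2,\qquad\gamma(y)=\sigma(y_1-y_2).$$

Then (4.1) holds with $\rho=\sigma^2$, and

$$Q(y)=(1+\sigma^2T_0)(y_1-y_2)^2+T_0y_2^2+2\sigma T_1y_2(y_1-y_2).$$

The matrix of this form has entries

$$Q_{12}=\sigma\big(c_1-(T_0-T_1)\big)-1\ge\frac{13}{1-\nu},\qquad 0<Q_{22}=1+\tau c_1+2\sigma(T_0-T_1)\le6 .$$

Assume that $j<N$ and that the first $j$ steps are unit steps. We claim that (2.7) fails for every $\beta_j<1$.

If $\beta_j<\tau$, then no bound is met, and $\langle g_{j+1},\bar w_j\rangle=-(1-\beta_j)\delta_j<-\nu\delta_j$. If $\tau\le\beta_j<1$, then $Y(\beta_j)=(\sigma,1-\beta_j)$ and $\bar w_j=-\rho^jE_j(0,1)$. By (2.2) and (4.2),

$$\langle g_{j+1},\bar w_j\rangle=-\rho^{2j}\big(\sigma Q_{12}+(1-\beta_j)Q_{22}\big),\qquad\langle g_j,\bar w_j\rangle=-\rho^{2j}(Q_{12}+Q_{22}).$$

Since $(\sigma-\nu)Q_{12}\ge13/2>Q_{22}$, condition (2.7) fails in this case too.

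A Wolfe step exists, so it is the unit step, and the unit step satisfies (2.6). The computation also shows that $\phi_j$ is strictly decreasing on $[0,1]$. Hence all the searches in the statement take the unit step, and $\delta_j=(1-\tau)^{4j}\delta_0$. The condition number is at most $Ch^3$ and $\tau\le c_1/h^2$. We finish by taking $h$ to be a small multiple of $\kappa^{1/3}$. ■

For exact searches we use larger blocks, so that the projected path can follow a level set of $q$ through a quarter turn.

**Theorem 4.3** *For every sufficiently large $\kappa$ and every $N$, there is a problem with condition number at most $\kappa$ on which every exact search satisfies*

$$\delta_j\ge(1-C/\kappa)^j\delta_0,\qquad 0\le j\le N .$$

**Proof.** Let $k\ge8$, $\vartheta=\pi/(2(k-1))$, and $\zeta=\cos^2\vartheta\,\exp(\mathrm i\vartheta)$. Let $Z$ be the complex piecewise linear function with nodes

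$$Z(0)=1,\qquad Z(r/k)=(1-1/k)\zeta^{r-1},\quad 1\le r\le k,$$

extended as a constant for $\beta\ge1$. Then $Z(1)=\mathrm i\rho$, where

$$1>\rho=(1-1/k)(\cos\vartheta)^{2(k-1)}\ge1-4/k .$$

The jumps of $Z'$ at the points $r/k$ are

$$\omega_1=1+(k-1)(\zeta-1),\qquad\omega_k=-(k-1)\zeta^{k-2}(\zeta-1),$$

and $\omega_r=(k-1)\zeta^{r-2}(\zeta-1)^2$ for $1<r<k$. They are nonzero and their sum is 1. Since $|\zeta-1|\le2\vartheta$, we have $\sum|\omega_r|\le18$. Define

$$e_r=|\omega_r|^{1/2},\qquad a_r=(1-r/k)e_r,\qquad\alpha(y)+\mathrm i\gamma(y)=\sum_r\omega_ry_r/e_r .$$

The norms of $e$, $\alpha$, and $\gamma$ are at most $\sqrt{18}$, and

$$\alpha(Y(\beta))+\mathrm i\gamma(Y(\beta))=1-\beta+\sum_r\omega_r\max\{\beta-r/k,0\}=Z(\beta).$$

The cases $\beta=0$ and $\beta=1$ give (4.1). With $T=KI$ we obtain

$$Q(Y(\beta))=\|Y(\beta)-\alpha(Y(\beta))e\|^2+K|Z(\beta)|^2 .$$

The derivative of the first term is bounded by an absolute constant. The derivative of $|Z|^2$ is at most $-1$ on $(0,1/k)$. On each later segment $[r/k,(r+1)/k]$ of $[0,1]$ the function $|Z|^2$ is convex, so its derivative is at most the value at the right end. This value is

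$$-2k\,|Z(r/k)|^2\cos^3\vartheta\,(1-\cos\vartheta)\le-c/k,$$

because $|Z(r/k)|\ge\rho\ge\frac12$.

Thus, if $K$ is a large enough fixed multiple of $k$, then $\phi_j$ is strictly decreasing on $[0,1]$, and every exact search takes the unit step. The condition number is at most $Ck$, and $\delta_j\ge(1-4/k)^{2j}\delta_0$. We take $k$ proportional to $\kappa$. ■

Since $N$ is arbitrary, these two theorems give $m(\xi)\ge c\kappa^{2/3}\log(1/\xi)$ and $m(\xi)\ge c\kappa\log(1/\xi)$, respectively.

## 5 Monotone Searches

We next show that the logarithm in Theorem 3.5 cannot be removed by any monotone search, even one that plans all its steps in advance. In the example, a search that passes the breakpoint of a variable leaves behind a residual proportional to the overshoot. These residuals interact through the Hilbert matrix $(1/(k-i))$. This matrix is bounded, but its triangular part has norm of logarithmic order.

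**Theorem 5.1** *For every sufficiently large $\kappa$ there is a problem with condition number at most $\kappa$ such that every sequence of step lengths $\beta_j\ge0$ with $q(x_{j+1})\le q(x_j)$ satisfies*

$$m(\tfrac12)\ge c\sqrt{\kappa\ln\kappa}.$$

**Proof.** All constants in this proof are absolute. Let $N$ be a large even integer, and set

$$K=N^9,\qquad n=8NK,\qquad t_i=1+i/n\quad(1\le i\le n).$$

Divide the first $n/4$ indices into consecutive groups $I_1,\dots,I_N$ of size $2K$. Define $S:\mathbb R^n\to\mathbb R^N$ by $[Sp]_k=(2K)^{-1/2}\sum_{i\in I_k}[p]_i$, so that $\|S\|=1$.

Let $G$ be the symmetric matrix of order $N$ with unit diagonal, with

$$G_{ik}=G_{ki}=\frac1{4(k-i)}\qquad(i\text{ odd},\ k\text{ even}),$$

and with zeros elsewhere. Hilbert's inequality states that the matrix with off-diagonal entries $1/(k-i)$ and zero diagonal has norm at most $\pi$. Hence $0\preceq G\preceq2I$. Let $Rp=(p,G^{1/2}Sp)$, and consider

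$$q(p,y)=\tfrac12\|p\|^2+\tfrac K2\|Rp-y\|^2,\qquad [p]_i\ge1,$$

with $y\in\mathbb R^{n+N}$ unconstrained. The starting point is $p=t$, $y=Rt$. The map $(p,y)\mapsto(p,Rp-y)$ is its own inverse and has norm less than 3. Thus the condition number is at most $81K$.

*The iterates.* At the minimizer on any face, the free components of $p$ and the residual $v=Rp-y$ are zero. A step therefore multiplies both by $1-\beta_j$. The projection then adds a vector $p'\ge0$ to $p$, and it adds $Rp'$ to $v$.

Let $M$ be the first index with $\pi_M\le\frac45$. For $j\le M$ we have $[p_j]_i=\max\{\pi_jt_i,1\}$. For $j<M$ all variables with $i>n/4$ are free, so

$$\delta_j\ge\tfrac{16}{25}\cdot\tfrac34\|t\|^2>\tfrac14\delta_0 .$$

Hence $m(\frac12)\ge M$, and we may assume that $M\le K$.

Monotonicity gives $K\|v_j\|^2\le\|t\|^2\le4n$. If $\pi_M\le\frac12$, then the $n/4$ variables with $\frac54<t_i\le\frac32$ become active in the last step, and each produces an entry of $v_M$ that is at least $\frac14$. This is impossible for $K>256$. Thus the numbers $\sigma_j=1/\pi_j$, for $j\le M$, form a nondecreasing sequence in $[1,2)$.

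Variable $i$ becomes active in step $j$ when $\sigma_j<t_i\le\sigma_{j+1}$. We call $\sigma_{j+1}-t_i$ its *lag*. The projection adds $\pi_{j+1}$ times the lag to this variable. Let $\ell^j$ be the vector of lags of the variables that are active at $x_j$, with zeros elsewhere. By induction, $v_j=\pi_jR\ell^j$. Hence

$$W_j\equiv\|R\ell^j\|^2=\|\ell^j\|^2+U_j\le\frac{16n}{K}=128N,\qquad U_j\equiv\langle S\ell^j,GS\ell^j\rangle. \tag{5.1}$$

*Consequences of monotonicity.* We have $2q(x_j)=\|p_j\|^2+K\pi_j^2W_j$ and $\|p_j\|^2-\|p_{j+1}\|^2\le4n(\pi_j^2-\pi_{j+1}^2)$. Thus $q(x_{j+1})\le q(x_j)$ implies that

$$\pi_{j+1}^2(W_{j+1}-W_j)\le(4n/K+W_j)(\pi_j^2-\pi_{j+1}^2).$$

Since $\|\ell^j\|$ is nondecreasing, this inequality and (5.1) give

$$U_{j+1}-U_j\le W_{j+1}-W_j\le CN(\sigma_{j+1}-\sigma_j). \tag{5.2}$$

Suppose that a step activates $h\ge1$ variables. Their lags are at least $0,1/n,\dots,(h-1)/n$, and each is less than $h/n$. By (5.1), $(h-1)^3/(3n^2)\le16n/K$, so $h\le4n/N^3$. Every lag is therefore at most $4/N^3$, and the lags of one step have sum at most $16n/N^6$. Consequently, any vector $\ell'$ formed from lags of a single step satisfies

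$$\|S\ell'\|\le(2K)^{-1/2}\,16n/N^6\le CN^{-1/2}. \tag{5.3}$$

Let $\lambda=S\ell^M$. Let $\lambda^k$ be the vector that keeps the first $k$ entries of $\lambda$ and is zero elsewhere, and set $\Gamma_k=\langle\lambda^k,G\lambda^k\rangle$. Let $j_k\le M$ be the first index at which $I_1,\dots,I_k$ are all active, with $j_0=0$.

The difference $S\ell^{j_k}-\lambda^k$ comes from a single step, and both vectors have norm at most $\sqrt{128N}$. Hence (5.3) gives $|\Gamma_k-U_{j_k}|\le C$. Moreover,

$$0\le\sigma_{j_k}-\Big(1+\frac k{4N}\Big)\le\frac4{N^3}.$$

Summing (5.2) from $j_{k-1}$ to $j_k-1$ now shows that $\Gamma_k-\Gamma_{k-1}\le C$. For even $k$ this difference is $\lambda_k^2+2\lambda_k\sum_{i<k}G_{ik}\lambda_i$, and therefore

$$\sum_{i<k,\ i\text{ odd}}\frac{\lambda_i\lambda_k}{k-i}\le C,\qquad k\text{ even}. \tag{5.4}$$

*Counting the steps.* Let $M_k$ be the number of steps that activate a variable in $I_k$. Then $M_k\le K$ and $\sum_kM_k\le M+N$. A step that activates $h$ variables of $I_k$ gives them a total lag of at least $h(h-1)/(2n)$. By convexity, the total lag in $I_k$ is at least

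$$\frac1{2n}\Big(\frac{4K^2}{M_k}-2K\Big)\ge\frac{K^2}{nM_k}.$$

Thus $\lambda_k\ge\sqrt K/(12NM_k)$.

In the following sums, $i$ is odd, $k$ is even, and $1\le i<k\le N$. The first estimate is the sum of (5.4) over $k$. The other two follow from bounds on harmonic sums and from $2\sqrt{M_iM_k}\le M_i+M_k$:

$$\sum\frac1{(k-i)M_iM_k}\le\frac{CN^3}{K},\qquad\sum\frac{\sqrt{M_iM_k}}{k-i}\le C(M+N)\ln N,\qquad\sum\frac1{k-i}\ge cN\ln N .$$

Hölder's inequality gives

$$\Big(\sum\frac1{k-i}\Big)^3\le\Big(\sum\frac1{(k-i)M_iM_k}\Big)\Big(\sum\frac{\sqrt{M_iM_k}}{k-i}\Big)^2 .$$

Hence $(M+N)^2\ge cK\ln N$. Since $N=K^{1/9}$, we conclude that $M\ge c\sqrt{K\ln K}$ for large $N$. The result follows by taking the largest even $N$ with $81N^9\le\kappa$. ■

Theorem 5.1 concerns a single halving of the decrement. We have not shown that this lower bound can be multiplied by $\log(1/\xi)$.

## 6 Implementation Issues

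In large problems the Newton direction is computed by an iterative method. Suppose that $w_j$ is replaced in (1.2) and (2.7) by a direction $\hat w_j\in V_j$ with

$$\|\hat w_j-w_j\|_H\le\eta\|w_j\|_H,\qquad\eta\le\tfrac12. \tag{6.1}$$

This holds if the Newton equations are solved with relative residual at most $\eta/\sqrt\kappa$. We continue to define $\delta_j$ by the exact direction. The bound remains independent of $n$, and it keeps the order $\kappa^{2/3}$ if $\eta\le\kappa^{-1/3}$.

**Theorem 6.1** *Assume that* (2.1) *and* (6.1) *hold. A Wolfe search along the directions $\hat w_j$ satisfies*

$$\sum_{j\ge0}\delta_j\le C(\kappa^{2/3}+\eta^4\kappa^2)\,\delta_0 .$$

**Proof.** We have $-\langle g_j,\hat w_j\rangle\ge\delta_j/2$, so Wolfe steps exist. Lemma 2.1, (3.1), and (3.3) remain valid, because they use only $s_j\in V_j$ and (2.6).

Let $\hat\epsilon_j=\epsilon_j+\eta^2\delta_j$. Take $b_j=\hat w_j-s_j$ if $\beta_j=1$, and $b_j=\hat w_j|_{A_j}$ otherwise. In both cases $b_j$ is supported on $A_j$. It differs by $(\hat w_j-w_j)|_{A_j}$ from $d_j|_{A_j}$ or from $(s_j+d_j)|_{A_j}$, respectively. Hence (3.1) and (6.1) give

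$$\|b_j\|^2\le C\hat\epsilon_j,\qquad\langle s_j,\hat w_j\rangle_H\le C\sqrt{\epsilon_j\hat\epsilon_j},\qquad|\langle s_j,b_j\rangle_H|\le C\sqrt{\kappa\epsilon_j\hat\epsilon_j}.$$

The two cases in the proof of Lemma 3.2 now yield

$$\tfrac12\delta_j\le-\langle g_j,b_j\rangle+C\sqrt{\kappa\epsilon_j\hat\epsilon_j}.$$

Let $\delta_0=1$ and $S=\sum_{j<m}\delta_j\ge1$, so that $\sum_{j<m}\hat\epsilon_j\le1+\eta^2S$. Summing and using (3.3), we obtain

$$S\le C\sqrt\kappa\,S^{1/4}(1+\eta^2S)^{1/2}.$$

Thus $S^{3/2}\le C\kappa(1+\eta^2S)$, and the result follows. ■

The iteration and the $\delta_j$ are invariant under positive diagonal scaling of the variables. In all the upper bounds, $\kappa$ can therefore be the condition number after the best diagonal scaling.

The bounds also apply to stopping tests based on the gradient. By (2.3), a monotone search has $\|g_j\|\le\xi\|g_0\|$ for $j\ge m(\xi/\sqrt\kappa)$. The residual $\|\nabla q(x_{j+1})|_{F_j}\|$ in the test [8, (5.8)] obeys the same bound, since it is at most $\sqrt\kappa\|w_j-s_j\|_H\le\sqrt{\kappa\delta_j}$. That test recomputes its tolerance on each face. Our bounds cover the version in which the tolerance is fixed at the start of the loop.

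If the loop is ended when the trust region bound is reached, it can only be shorter. Conversely, the examples of Sections 4 and 5 occur within a major iteration. Their starting points are interior. If $q$ is multiplied by a small constant and the trust region is large, such a point is a Cauchy point, in the sense of [8], of a nearby feasible point.

Backtracking alone does not enforce (2.7), so Theorem 3.3 does not cover it, although Theorem 4.2 does. The breakpoint scan of Section 2 enforces both (2.6) and (2.7). The cap in Theorem 3.5 need not exclude useful long steps. By (2.5), any step that lowers $q$ by $3\delta_j/8$ halves the decrement, so it can be accepted without changing the order of the bound. The full Newton step is of this kind whenever it is feasible.

These results count the linear systems solved in one major iteration. They do not bound the number of major iterations, and we have not tested the short-step search numerically.
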